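# Ray Potentials Become Convex under Refinement: Global Guarantees for Semantic 3D Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A ray potential charges each viewing ray for the position and class of the first object that it meets. It models occlusion exactly, but the resulting energy is non-convex, its known convex relaxations are weak, and existing methods give no bound on their distance from the global optimum.

We prove that, for any finite set of cameras and Lipschitz costs, the infimum of the area-regularized ray energy over opaque labelled surfaces equals the value of a convex problem. This problem is a fractional facility location program, and occlusion does not appear in it. For a fixed number of cameras we obtain a polynomial-time additive approximation scheme. On sufficiently fine voxel grids we match the data cost plus twice the regularization cost of every labelling, up to an arbitrarily small error. For estimating the optimal voxel energy, improving the factor two is Unique Games hard.

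## 1. Introduction

This paper concerns the global minimization of reprojection error under exact visibility. Savinov, Ladický, Häne and Pollefeys [1] argued that depth and semantic evidence should be attached to the first occupied voxel of each ray, because per-voxel approximations thicken thin objects and close openings. They made this energy usable through a graph construction and α-expansion, and suggested carrying it over to continuous and mesh-based formulations. Two questions remain. Does the energy have a tight convex relaxation? What happens to its optimum as the resolution grows?

The two questions have a common answer. Give each surface element a fractional weight, and let each ray collect one unit of weight from the elements that it likes best, *regardless of their order along the ray*. This is a convex problem that seems to discard visibility. We show that its optimal value is exactly the infimum over opaque surfaces.

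The proof builds a cloud of small opaque squares. Where a camera wants to see the squares, their images barely overlap. Where it does not, their images fall on a small set of sacrificed rays. A separate smoothing argument shows that a linear program of polynomial size competes with scenes of arbitrarily fine structure. Together these give global approximation guarantees. They also expose a defect of the model: evidence for empty space has no effect on the optimal surface energy, and minimizers need not exist.

The resolution that we need is exponential in the number of cameras. The results describe the energy and its complexity, and we do not propose the algorithm for practical use.

### 1.1. Related Work

Ray potentials have been optimized by message passing [2, 3] and by graph cuts [1]. The corresponding surface energies have been optimized by gradient flows [4]. Savinov et al. [5] observed that the natural convex relaxation returns occupancy 1/2, and that the relaxation of [1] likewise decides no voxel without initialization. They added a non-convex constraint and obtained convergence to a critical point. Recently Lee et al. [6] derived the convex closure of the non-increasing part of a single ray's cost, and bounded the remainder under a thickness assumption. To our knowledge, no earlier relaxation is known to be tight for the full energy, and no approximation guarantee was available. Our voxel guarantee has the form known for unary data terms with a Potts regularizer [7, 8].

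The closest geometric result is Falconer's digital sundial theorem [9], which constructs a set with prescribed shadows in almost all directions. It does not address optimal area, first-hit depths or labels. Richardson and Shepp [10] studied a linear programming relaxation for blocking lines. The relaxation of a variational problem by microstructure is familiar from optimal design [11]. Our rounding adapts Rödl's nibble [12], in the fractional spirit of Kahn [13].

## 2. Ray Energy Formulation

The scene lies in $\Omega=[0,1]^3$. The camera centres $c_1,\dots,c_k$ are at mutual distance at least $\sigma$, and $1/R\le|x-c_i|\le R$ for all $x\in\Omega$. We regard $R\ge2$ as fixed, and constants in $O(\cdot)$ depend only on $R$. The parameters $\sigma,\Delta,\lambda$ lie in $(0,1]$.

A ray is a pair $r=(i,v)$ with $v\in S^2$, and $\mu$ is the uniform probability measure on rays. We integrate over all rays, so nothing can hide between pixels.

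Let $\mathcal L$ be the finite set of foreground labels. A ray of camera $i$ that stops at $x$ on label $l$ pays $\phi_i(x,l)\in[-1,1]$. Costs are normalized so that a ray that meets nothing pays $0$. We assume that $\phi_i$ is $(1/\Delta)$-Lipschitz in $x$, and that $\phi_i\ge0$ on $\partial\Omega$. Thus $\Delta$ is the resolution of the data, like the width of the depth cost in [1], and all matches lie inside the box.

**Surfaces.** A *surface* $X$ is a finite list of planar convex polygons $P\subset\Omega$ with unit normals $\nu_P$ and labels $l_P$. It need not be closed or connected. A ray *crosses* a polygon if it meets it transversally. The potential $\psi_r(X)$ is the cost of the first crossing, with ties broken by list order. The energy is

$$E(X)=D(X)+S(X),\qquad D(X)=\int\psi_r(X)\,d\mu,\qquad S(X)=\sum_P\gamma(\nu_P,l_P)|P|.$$

The class-specific anisotropic weight $\gamma$ takes values in $[\lambda,R]$, and is even and $R$-Lipschitz in the normal.

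A *weighted surface* $W$ also has weights $w_P\ge0$. We put $S(W)=\sum_P\gamma(\nu_P,l_P)w_P|P|$ and

$$\bar\psi_r(W)=\min\Big\{\sum_P y_P\,\phi_i(r\cap P,l_P)\ :\ 0\le y_P\le w_P,\ \sum_P y_P\le1\Big\},\tag{1}$$

where $P$ runs over the polygons crossed by $r$. Let $\bar D=\int\bar\psi_r\,d\mu$ and $\bar E=\bar D+S$. The energy $\bar E$ is convex in the weights. Giving a surface unit weights shows that $\bar D(X)\le D(X)$.

**Theorem 1.** *For every finite set of cameras,*

$$\inf_X E(X)=\inf_W\bar E(W).$$

*For fixed $\varepsilon>0$, this value can be computed to within $\varepsilon$ in time polynomial in $k,|\mathcal L|,1/\Delta,1/\lambda$. If $k$ is also fixed, a surface of expected energy at most $\inf E+\varepsilon$ can be computed in time polynomial in $|\mathcal L|,1/\Delta,1/\lambda,1/\sigma$.*

**Voxels.** A *labelling* $\mathbf x$ gives each voxel of the $n\times n\times n$ grid on $\Omega$ a label in $\mathcal L\cup\{l_f\}$. Here $l_f$ is free space, and the outside of $\Omega$ is free. The data term $D(\mathbf x)$ charges each ray where it enters its first occupied voxel.

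Two voxels with labels $l\ne l'$ that share a face normal to $e_j$ pay $\gamma_j(l,l')/n^2$. We require that $\gamma_j$ is symmetric, takes values in $[0,R]$, and satisfies $\gamma_j(l,l_f)\ge\lambda$. The sum of these payments is $S(\mathbf x)$, and $E=D+S$. Let $S_{\rm vis}\le S$ be the part paid on faces at which a positive measure of rays stops.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $R$, with the following property. If*

$$n\ge\frac{|\mathcal L|}{\Delta}\Big(\frac{2^k}{\sigma\lambda}\Big)^{C_\varepsilon},$$

*then a randomized algorithm finds in time $n^{O(1)}$ a labelling $\mathbf x$ of the $n^3$ grid such that*

$$\mathbb E\,E(\mathbf x)\le D(\mathbf x^*)+2S_{\rm vis}(\mathbf x^*)+\varepsilon$$

*for every labelling $\mathbf x^*$ of this or any other grid.*

Let $E_\infty$ be the infimum of $E(\mathbf x)$ over all grids and labellings. Say that *factor $c$ is achievable* if, for every fixed $\varepsilon\in(0,1/2]$ and any given $\eta>0$, one can compute a number $V$ with

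$$E_\infty\le V\le(1-\varepsilon)D(\mathbf x)+c\,S(\mathbf x)+\eta\quad\text{for all }\mathbf x\tag{2}$$

in time polynomial in $k,|\mathcal L|,1/\Delta,1/\lambda,1/\eta$.

**Theorem 3.** *Factor $2$ is achievable. Achieving a factor $c\in[1,2)$ is Unique Games hard, even with one foreground label and $R=3$.*

### 2.1. Optimization of Ray Potentials over Surfaces

We prove Theorem 1 in five steps:

1. Formulation of a finite linear program.
2. Smoothing of any weighted surface into a solution of this program.
3. Splitting of a solution into sheets of small weight.
4. Concentration of unwanted shadows on sacrificed rays.
5. Gradual replacement of weights by opaque squares.

We use two geometric facts. Throughout, $\partial Q$ denotes the four edges of a square $Q\subset\Omega$.

**(G1)** If $Q$ has side $s$ and $d=O(s)$, the rays passing within $d$ of $\partial Q$ have measure $O(sd)$. To see this, cover $\partial Q$ by $O(s/d)$ balls of radius $d$. Also, if two rays of one camera form an angle $\theta$ and only one crosses $Q$, then both pass within $R\theta$ of $\partial Q$, since some ray between them meets $\partial Q$.

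**(G2)** Suppose that a ray $r$ of camera $i$ forms an angle at least $\alpha$ with the line $c_ic_j$, and let $r'$ be a ray of camera $j\neq i$. Then the points of $r\cap\Omega$ within $d$ of $r'$ lie in a segment of length $O(d/(\alpha\sigma))$. Indeed, two such points form with $c_j$ a triangle of area $O(d)$ and height at least $\sigma\sin\alpha$.

#### Step 1: The linear program

Fix $\varepsilon,\eta\in(0,1/2]$ with $1/\eta$ an integer, and a finite set $N$ of unit normals. Put

$$t_1=\eta\Delta,\qquad t_0=t_1R^{-2/\varepsilon},$$

and choose a rational $g\in[\eta^2t_0/2,\ \eta^2t_0]$.

For each $\nu\in N$, take a cubic lattice of spacing $g$ with one axis along $\nu$. Its square faces normal to $\nu$ that lie in $\Omega$, at distance at least $g$ from $\partial\Omega$, are *tiles*. A tile $f$ has centre $m_f$ and normal $\nu_f$.

Partition the rays of each camera into $O((\eta g)^{-2})$ *beams* of angular diameter at most $\eta g$, by projecting a square grid from the faces of a cube centred at the camera. For a beam $C$, write $C\sim f$ if its central ray meets $f$ and stays more than $3R\eta g$ from $\partial f$.

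If $C\sim f$, every ray of $C$ crosses every translate of $f$ by a distance at most $\eta g$. This holds because the ray and the tile can be moved continuously without the ray touching an edge. Conversely, by (G1), a ray that crosses $f$ although its beam has $C\not\sim f$ passes within $O(\eta g)$ of $\partial f$.

The program has variables $w_{fl}$, and variables $y_{Cfl}$ for $C\sim f$. Writing $i(C)$ for the camera of $C$, it is

$$\begin{aligned}\mathrm{LP}=\min\ &\sum_{f,l}\gamma(\nu_f,l)g^2w_{fl}+\sum_{C\sim f,\;l}\mu(C)\,\phi_{i(C)}(m_f,l)\,y_{Cfl}\\ \text{s.t. }&0\le y_{Cfl}\le w_{fl},\qquad 0\le w_{fl}\le1,\qquad\sum_{f,l}y_{Cfl}\le1.\end{aligned}\tag{3}$$

Labelled tiles are the facilities and beams are the clients. The zero solution shows that $\mathrm{LP}\le0$.

#### Step 2: Smoothing

**Lemma 1.** *If every normal of $W$ is within $\eta$ of $\pm N$, then*

$$\mathrm{LP}\le(1-\varepsilon)\bar D(W)+S(W)+O(\eta/\lambda).$$

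A blur of fixed width has different angular sizes at different depths, so it can violate the ray constraint in (1). We instead use a blur whose width is uniform on a logarithmic scale. It looks almost the same from every distance.

*Proof.* We may assume that the weighted area $\sum w_P|P|$ is at most $1/\lambda$, since otherwise the right side is positive.

Extend $\phi_i^-=\min(\phi_i,0)$ by zero outside $\Omega$. It remains $(1/\Delta)$-Lipschitz. Replacing $\phi_i$ by $\phi_i^-$ changes neither (1) nor the value of (3).

Give each polygon a type $\tau=(\nu,l_P)$, where $\nu\in N$ is nearest to $\pm\nu_P$. Let $A_\tau$ be the weighted area measure of the polygons of type $\tau$. Solve (1) greedily on every ray. Let $H_{i\tau}$ be the measure obtained by putting mass $y_P$ at each crossing of type $\tau$ and integrating over the solid angle at $c_i$. Then

$$\bar D(W)=\frac1{4\pi k}\sum_{i,\tau}\int\phi_i^-\,dH_{i\tau},\qquad H_{i\tau}\le(J_{i\nu}+O(\eta))A_\tau,\tag{4}$$

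where $J_{i\nu}(x)=|\nu\cdot(x-c_i)|/|x-c_i|^3$, and costs are evaluated at the label of $\tau$.

*Blurring.* Let $\kappa_t(z)=e^{-|z|/t}/(8\pi t^3)$, which is a probability density. Put $\Lambda=\log(t_1/t_0)$ and $I=[Rt_0,t_1/R]$. The measure $dt/(\Lambda t)$ gives $I$ mass $1-\varepsilon$. Define

$$a_\tau(z)=\int\!\!\int_{t_0}^{t_1}\kappa_t(z-x)\frac{dt}{\Lambda t}\,dA_\tau(x),\qquad p_{i\tau}(z)=\int\!\!\int_{|x-c_i|I}\kappa_t(z-x)\frac{dt}{\Lambda t}\,dH_{i\tau}(x).$$

Note that $|x-c_i|I\subset[t_0,t_1]$ and

$$a_\tau(z)\le e^{|z-z'|/t_0}a_\tau(z').\tag{5}$$

Write $x=c_i+dv$ and $t=du$. The blur moves $x$ to $c_i+d(v+u\zeta)$, where $\zeta$ has density $\kappa_1$ and $u\in I$ is distributed independently of $d$. It therefore acts on directions by a single rotation-invariant kernel of mass $1-\varepsilon$. The direction marginal of $\sum_\tau H_{i\tau}$ is dominated by solid angle, and such a kernel preserves this property. Hence

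$$\sum_\tau\int_0^\infty p_{i\tau}(c_i+sv)\,s^2\,ds\le1\quad\text{for almost every }v.\tag{6}$$

The mean displacement is at most $3t_1$. Substituting $p_{i\tau}\,dz$ for $dH_{i\tau}$ in (4) thus gives a data cost of at most $(1-\varepsilon)\bar D(W)+O(\eta)$. Since $J_{i\nu}$ is $O(1)$-Lipschitz on $\Omega$, (4) also gives

$$\int_\Omega(p_{i\tau}-J_{i\nu}a_\tau)_+\,dz=O(\eta)A_\tau(\Omega).$$

Let $q_{i\tau}=\min(p_{i\tau},J_{i\nu}a_\tau)$ at those points of $\Omega$ that are at least $5g/\eta$ from $\partial\Omega$ and whose direction $v$ from $c_i$ has $|\nu\cdot v|\ge\eta$. Put $q_{i\tau}=0$ elsewhere. At excluded points either $|\phi_i^-|=O(\eta)$ or $J_{i\nu}=O(\eta)$. So passing from $p$ to $q$ costs $O(\eta/\lambda)$.

*Discretizing.* For $\tau=(\nu_f,l)$, set

$$w_{fl}=\min\big(1,\ e^{2\eta}g\,a_\tau(m_f)\big).$$

For a fixed normal, the lattice-aligned cubes of side $g$ centred at the $m_f$ have disjoint interiors. By (5), $\sum_fg^2w_{fl}\le e^{3\eta}A_\tau(\Omega)$ for each type. The first sum in (3) is therefore at most $S(W)+O(\eta/\lambda)$.

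The lattice planes normal to $\nu$ cut a ray $r=(i,v)$ into segments of length at most $g/|\nu\cdot v|$. A segment on which $q_{i\tau}$ does not vanish has length at most $g/\eta$ and ends on a tile $f$. Let $y_{rfl}$ be the integral of $q_{i\tau}s^2\,ds$ over this segment, and put $y_{rfl}=0$ in all other cases.

By (6), $\sum_{f,l}y_{rfl}\le1$. The segment lies within $2g/\eta\le2\eta t_0$ of $m_f$, and $q_{i\tau}s^2\le|\nu\cdot v|a_\tau$. So (5) gives $y_{rfl}\le w_{fl}$. Evaluating costs at $m_f$ changes the objective by $O(\eta)$.

Finally, for $C\sim f$, let $y_{Cfl}$ be the mean of $y_{rfl}$ over $r\in C$. This is feasible. By (G1), the omitted pairs carry total mass $\sum_{f,l}w_{fl}\,O(\eta g^2)=O(\eta/\lambda)$. ∎

The remaining three steps prove the converse.

**Lemma 2.** *Given a feasible solution of (3) of value $V_0\le0$ and $\delta\in(0,1/4]$, one can construct a random surface $X$ of expected area at most $1/\lambda$ with*

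$$\mathbb E\,E(X)\le V_0+O\big(\eta+\delta\log(1/\delta)\big).$$

Since $V_0\le0$, we have $\sum g^2w_{fl}\le1/\lambda$. We may assume that $y_{Cfl}=0$ whenever its cost is positive. We also put $y_{Cfl}=0$ when $C\not\sim f$.

#### Step 3: Sheets and bookkeeping

Let $m=|N|$, and let $T$ be the least integer with $(1-\delta)^T\le\delta$. For a sufficiently large $C_0=C_0(R)$, put

$$K=\lceil m\delta^{-6k-6}\rceil,\qquad b=\frac{\eta g}{K|\mathcal L|},\qquad\frac1\beta=\Big\lceil\frac{C_0}{\sigma\lambda\delta^{2k+6}}\Big\rceil,\qquad s_t=\beta^{t+1}b.\tag{7}$$

Translate each tile along its normal by $b,2b,\dots,\eta g$, and give $K$ of these translates to each label. Call them *sheets*. Subdivide the sheets into half-open squares of side $s_t$, the squares of *level* $t$.

If $Q$ lies in a sheet of $(f,l)$ and $r=(i,v)$, write $\phi_r(Q)=\phi_i(m_f,l)$ and $\gamma_Q=\gamma(\nu_f,l)$. We use these costs from now on, which changes any data term by $O(\eta)$.

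Call a ray of camera $i$ *regular* if it forms an angle at least $\delta^k$ with every line $c_ic_j$. Irregular rays have measure $O(k\delta^{2k})=O(\delta)$. A segment shorter than $b$ crosses at most $m$ sheets. So (G2) and the choice of $C_0$ give the following, for all the distances $O(s_0)$ that occur below.

**(G3)** If $r$ is regular and $r'$ belongs to another camera, then at most $m$ crossings of $r$ with sheets lie within $O(s_0)$ of $r'$.

At time $t\in\{1,\dots,T+1\}$ we have a set $X_t$ of *placed* squares, with $X_1$ empty, and weights $w_t(Q)$ on the squares of level $t$. The *load* $\ell_t(r)$ is the total weight of the squares crossed by $r$. Each ray has one of three states and a corresponding value $\chi_t(r)$:

* An *open* ray is regular, crosses no placed square, and has $\ell_t(r)\le1$. Every square of positive weight that it crosses has $\phi_r(Q)\le0$. Its value is the sum of $w_t(Q)\phi_r(Q)$ over these squares.
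* A *served* ray crosses exactly one placed square $Q$ and has $\ell_t(r)=0$. Its value is $\phi_r(Q)$.
* A *lost* ray is subject to no condition. Its value is $1$.

We track

$$\Phi_t=S(X_t)+\sum_Q\gamma_Q|Q|\,w_t(Q)+\int\chi_t\,d\mu.$$

#### Step 4: Sacrificing rays

Refine the beam grid into *cells* of mesh comparable to $s_0$. *Sacrifice* each cell independently with probability $\delta$.

Let $Q$ be a square of level 1 in a sheet of $(f,l)$. If $w_{fl}=0$, give it weight zero. Otherwise, for each camera $j$, take the cell that sees the centre of $Q$. Let $C$ be the beam containing that cell, and put $\theta=y_{Cfl}/w_{fl}$. Define

$$Y_j(Q)=\begin{cases}\theta/(1-\delta)&\text{if the cell is kept,}\\(1-\theta)/\delta&\text{if it is sacrificed,}\end{cases}\qquad w_1(Q)=(1-2\delta)\frac{w_{fl}}K\prod_{j=1}^kY_j(Q).$$

The $k$ factors are independent, have mean 1, and are at most $1/\delta$. Thus the expected weighted area and regularization cost do not increase.

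Declare a ray lost if it is irregular, lies in a sacrificed cell, has load above 1, or is within angle $O(s_1)$ of a cell boundary. The last constant is chosen so that every remaining ray lies in the cell that sees the centre of each level-1 square it crosses. The boundary condition removes measure $O(\beta)$. All remaining rays are open.

Fix a regular ray $r$ of camera $i$ in beam $C$, away from cell boundaries, and condition on its cell being kept. Each square that it crosses has

$$w_1(Q)=\frac{1-2\delta}{1-\delta}\,\frac{y_{Cfl}}K\prod_{j\ne i}Y_j(Q).$$

In particular, positive weight implies $\phi_r(Q)\le0$. The ray crosses all $K$ sheets of $(f,l)$ whenever $C\sim f$. Its mean load is therefore at most $1-\delta$, and the mean of $\sum w_1(Q)\phi_r(Q)$ is $\sum_{f,l}\phi_i(m_f,l)y_{Cfl}+O(\delta)$.

Two of these weights are independent unless their squares use the same cell of a camera $j\ne i$. By (G3), each square shares a cell in this way with at most $km$ of the squares on $r$. So the load has variance at most $km\delta^{-2k}/K$. By Chebyshev's inequality it exceeds 1 with probability at most $km\delta^{-2k-2}/K$. The load never exceeds $\delta^{-k}$, so losing the ray in this event costs $O(\delta)$ in expectation. Hence

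$$\mathbb E\,\Phi_1\le V_0+O(\delta).\tag{8}$$

#### Step 5: Placing the squares

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. For each square $Q'$ of level $t+1$ and each camera, choose a regular ray of that camera that crosses $Q'$ and has $\ell_t\le1$, if one exists. These rays are the *guards* of $Q'$.
> 2. Place each square $Q$ of level $t$ independently with probability $\delta w_t(Q)$.
> 3. Let $U(Q')$ be the event that no guard of $Q'$ crosses a newly placed square. For $Q'\subset Q$, set
> $$w_{t+1}(Q')=(1-\delta)(1-\delta^2)\,w_t(Q)\,\frac{\mathbf 1[U(Q')]}{\Pr[U(Q')]}.$$
>
> Return the set $X=X_{T+1}$ of all placed squares.

Within a round, probabilities are conditional on the past. Each guard has load at most 1, so $\Pr[U(Q')]\ge1/\Gamma$, where $\Gamma=(1-\delta)^{-k}$. Since $\Gamma^T\le\delta^{-2k}$, all weights remain at most

$$\omega=\delta^{-3k}/K\le\delta^{3k+6}/m.$$

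In particular, the placement probabilities are valid. Moreover,

$$\mathbb E\,w_{t+1}(Q')=(1-\delta)(1-\delta^2)w_t(Q).\tag{9}$$

So the sum of the first two terms of $\Phi_t$ does not increase in expectation. The same holds for the placed area plus the weighted area, whose expectation stays at most $1/\lambda$.

*Updating the states.* Lost rays stay lost. Served rays stay served, because their load is zero.

Fix an open ray $r$ of camera $i$. Every square of level $t+1$ that $r$ crosses has a guard from camera $i$, at angle $O(s_{t+1})$ from $r$. Call a square of level $t$ *ambiguous* if its boundary is within $O(s_{t+1})$ of $r$. By (G1), we can choose this constant so that any other square is crossed either by $r$ and all these guards, or by none of them. Let $e(r)$ be the total weight of the ambiguous squares. By (G1), averaging also over the past,

$$\mathbb E\int e(r)\,d\mu=O(\beta/\lambda)=O(\delta^{2k+6}).\tag{10}$$

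Let $Z$ be the number of newly placed squares crossed by $r$. Declare $r$ lost if

* (a) an ambiguous square is placed, or
* (b) $Z=0$ and $\ell_{t+1}(r)>1$, or
* (c) $Z\ge2$.

Otherwise $r$ stays open if $Z=0$ and becomes served if $Z=1$. This is legitimate: if $Z\ge1$ and (a) fails, all the guards just mentioned are blocked, so $\ell_{t+1}(r)=0$.

*Bounding the losses.* We have $\Pr[(a)]\le e(r)$ and $\mathbb E\,Z(Z-1)\le\delta^2$.

For (b), condition on $Z=0$, which has probability at least $1-\delta$. By (9), the conditional mean of $\ell_{t+1}(r)$ is at most $1-\delta^2$. The squares not crossed by $r$ are still placed independently.

Let $Q',Q''$ be squares of level $t+1$ crossed by $r$, possibly equal. Call a square of level $t$ *shared* if it is not crossed by $r$, but is crossed by a guard of $Q'$ and by a guard of $Q''$. The conditional covariance of $\mathbf 1[U(Q')]$ and $\mathbf 1[U(Q'')]$ is at most the probability that a shared square is placed. It is therefore at most the total shared weight. A square can be shared in three ways.

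* The two guards belong to different cameras. By (G3), each such pair shares at most $m$ squares. These have total weight at most $k^2m\omega$.
* Both guards belong to camera $i$. Then the square is ambiguous, so these squares have total weight at most $e(r)$.
* Both guards belong to a camera $j\ne i$. Then their angle is $O(s_t)$, so $r\cap Q''$ is within $O(s_t)$ of that guard of $Q'$. By (G3), for a given $Q'$ this happens for at most $km$ squares $Q''$. For these pairs we bound the covariance by 1.

The parent weights of the squares on $r$ sum to at most 1, and each is at most $\omega$. The conditional variance of $\ell_{t+1}(r)$ is thus at most $\Gamma^2(2k^2m\omega+e(r))$. Chebyshev's inequality gives

$$\Pr[(b)]\le\delta^{-4}\Gamma^2\big(2k^2m\omega+e(r)\big).\tag{11}$$

*The change in value.* Let $F$ be the sum of $\phi_r(Q)$ over the newly placed squares on $r$, plus the sum of $w_{t+1}(Q')\phi_r(Q')$ over the squares of level $t+1$ on $r$. By (9), $\mathbb EF\le\chi_t(r)+\delta^2$.

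If $r$ is not lost, then $\chi_{t+1}(r)=F$. If it is lost, the difference is at most $1+Z+\ell_{t+1}(r)$. The new load is always at most $\Gamma$, and it is zero if (c) holds without (a). Hence

$$\chi_{t+1}(r)\le F+(2+\Gamma)\,\mathbf 1[(a)\text{ or }(b)]+2Z(Z-1).$$

Both $\Gamma^3$ and $k^2$ are at most $\delta^{-k}$. With (11), this gives

$$\mathbb E\,\chi_{t+1}(r)\le\chi_t(r)+O\big(\delta^2+\delta^{-k-4}e(r)\big).$$

Integrating and using (10), we obtain $\mathbb E\,\Phi_{t+1}\le\mathbb E\,\Phi_t+O(\delta^2)$.

At the end we discard the remaining weights. This raises the value of an open ray by at most its load. By (9), the expected integral of the load over open rays is at most $(1-\delta)^T\le\delta$. Together with (8), we get $\mathbb E\,E(X)\le V_0+O(\eta+\delta+T\delta^2)$. Since $T=O(\delta^{-1}\log(1/\delta))$, Lemma 2 follows. ∎

*Proof of Theorem 1.* Let $N$ be an $\eta$-net of the sphere. Lemma 2 with $\delta\to0$, Lemma 1, and the bound $\bar D\ge-1$ give

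$$\inf E-O(\eta)\le\mathrm{LP}\le\inf\bar E+\varepsilon+O(\eta/\lambda)\le\inf E+\varepsilon+O(\eta/\lambda).$$

Letting $\varepsilon,\eta\to0$ proves the identity. For the algorithms, take $\eta=\Theta(\varepsilon\lambda)$ and $\delta=\varepsilon^2$, and rescale $\varepsilon$ by a constant. Running times are checked in Section 3. ∎

### 2.2. Optimization of Ray Potentials over Voxels

*Proof of Theorem 2.* Use (3) with $N=\{e_1,e_2,e_3\}$, the lattice $g\mathbb Z^3$, and $\gamma(e_j,l)=2\gamma_j(l,l_f)$. No normals are approximated, so $\gamma$ is needed only on the axes. The factor two pays for both sides of a thin plate.

The visible faces of any labelling $\mathbf x^*$ form a surface with data term $D(\mathbf x^*)$. Lemma 1 gives

$$\mathrm{LP}\le(1-\varepsilon)D(\mathbf x^*)+2S_{\rm vis}(\mathbf x^*)+O(\eta/\lambda).\tag{12}$$

The integer $M=g/(\eta s_T)=K|\mathcal L|/(\eta^2\beta^{T+1})$ does not depend on $g$. If $n\ge M/(\eta^2t_0)$, we can choose $g$ to be a multiple of $M/n$. Every placed square is then a union of voxel faces, and the voxel size $h=1/n$ is at most $\eta s_T$.

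Run Algorithm 1 and discard placed squares contained in larger ones. Thicken each remaining square to a plate one voxel thick, carrying its label. Resolve conflicts arbitrarily, and leave all other voxels free.

The sheet planes lie at multiples of $b$, so none cuts the interior of a perpendicular square. Plates therefore touch or overlap only within $O(h)$ of their edges. A square $Q$ of side $s$ thus contributes at most $\gamma_Q|Q|+O(sh)$ to the regularizer.

A ray that avoids the $O(h)$-neighbourhoods of all edges meets exactly the plates whose squares it crosses, in the same order. Its cost changes by $O(\eta)$. By (G1), the other rays have measure $O(sh)$ per square. Since $sh\le\eta|Q|$, Lemma 2 gives

$$\mathbb E\,E(\mathbf x)\le\mathrm{LP}+O\big(\eta/\lambda+\delta\log(1/\delta)\big).\tag{13}$$

Take $\eta=\Theta(\varepsilon\lambda)$ and $\delta=\varepsilon^2$. Then $T$ depends only on $\varepsilon$, and (7) shows that $M/(\eta^2t_0)$ is at most the stated bound on $n$. Combine (12) and (13), and rescale $\varepsilon$. ∎

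Sometimes nothing is lost to the factor two. Suppose that $\gamma_j(l,l_f)$ does not depend on $l$ and that all camera coordinates are negative. In each row of voxels parallel to an axis, at most half of the transitions between free and occupied space face the cameras. So $2S_{\rm vis}\le S$, and Theorem 2 reaches the global optimum to within $\varepsilon$.

*Proof that factor 2 is achievable.* For fixed rational $g$ and any $\delta$, there is an $n$ for which $g$ is a multiple of $M/n$. Letting $\delta\to0$ in (13) gives $E_\infty\le\mathrm{LP}+O(\eta/\lambda)$. Take this upper bound as $V$, apply (12), and rescale $\eta$ by a factor $\Theta(\lambda)$. ∎

## 3. Implementation Details

We count evaluations of the costs and elementary operations on the camera geometry at unit cost. Program (3) has $O(k|\mathcal L||N|\eta^{-2}g^{-5})$ variables, where $|N|=O(\eta^{-2})$ and $1/g=O(R^{2/\varepsilon}/(\eta^3\Delta))$. Its constraint coefficients are $0$ and $\pm1$, and its variables lie in $[0,1]$. We can therefore round the objective coefficients with negligible error and solve it in polynomial time. Estimating the optimal value requires nothing more.

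For Algorithm 1, project the edges of all squares of levels $t$ and $t+1$ into each camera, and add the circles bounding the irregular directions. Regularity, load and the set of crossed squares are constant on each face of this arrangement, so guards are found by inspection. The probability $\Pr[U(Q')]$ is the product of $1-\delta w_t(Q)$ over the squares crossed by at least one guard.

By (7), the numbers of squares and cells are polynomial in $|\mathcal L|,1/\Delta,1/\lambda,1/\sigma$ for fixed $k$ and $\varepsilon$. Under the hypothesis of Theorem 2 they are $n^{O(1)}$.

## 4. Limits of the Model

### 4.1. Evidence for Empty Space

**Corollary.** *The infimum of $E$ over surfaces does not change when every $\phi_i$ is replaced by $\min(\phi_i,0)$. The infimum need not be attained.*

*Proof.* The replacement does not change (1), so the first claim follows from Theorem 1.

For the second, take four cameras such that $c_2,c_3,c_4$ span a plane missing $\Omega$, and put $\phi_2=\phi_3=\phi_4=1$. Let $\phi_1$ be negative somewhere, and take $\gamma$ small enough that the infimum is negative. Every polygon of positive area is crossed by a positive measure of rays from one of the last three cameras. So every surface of positive area has strictly greater energy than it has under the truncated costs, and cannot attain the common infimum. ∎

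### 4.2. Optimality of the Factor Two

Austrin, Khot and Safra [14] proved that vertex cover in graphs of maximum degree $d$ is Unique Games hard to approximate within $2-(2+o_d(1))\log\log d/\log d$. A proof of the Unique Games Conjecture has recently been announced [15]. We show that achieving factor $c$ approximates the cover number in bounded-degree graphs within every factor above $c$. This completes the proof of Theorem 3.

**The instance.** Let $G$ have vertices $1,\dots,q$, a non-empty edge set $\mathcal E$, maximum degree $d$, and cover number $\mathrm{vc}$. We may take $q$ large. Put $\xi=q^{-3}$ and $\rho=\xi^5$. Let $u_0=(1,1,1)/\sqrt3$, and let $u_1$ be a unit vector orthogonal to it. Give vertex $v$ the axis-parallel cube $K_v$ of side $\rho$ centred at

$$p_v=\big(\tfrac12,\tfrac12,\tfrac12\big)+\xi^3\big((v/q)u_0+\xi(v/q)^2u_1\big).$$

A line through two centres forms an angle $O(\xi)$ with $u_0$, and stays at least $q\rho/2$ from every other centre.

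For each edge $uv$, put two cameras on the line $p_up_v$, at distance 2 on either side of $p_u$. Two such lines can meet only within $O(q\xi^3)$ of the centre of $\Omega$, so the $k=2|\mathcal E|$ cameras are distinct. For a camera $i$ of $uv$, let $F_i$ be the union of the faces of $K_u$ and $K_v$ that face it. Use one foreground label, and set

$$\phi_i(x)=-\big(1-\operatorname{dist}(x,F_i)/\Delta\big)_+,\qquad\Delta=\xi^8,\qquad\gamma_j=\lambda=\frac1{16\sqrt3\,\pi k}.$$

All parameters and their inverses are polynomially bounded in $q$. The rays of one camera through an axis-parallel region of area $a$ near the cubes have measure $(1+O(\xi))\lambda a$. We measure energy in units of $6\lambda\rho^2$.

**Upper bound.** Fill the cubes of a minimum cover on a sufficiently fine grid. This gives

$$S=\mathrm{vc}+o(1),\qquad D\le-|\mathcal E|+o(1).\tag{14}$$

**Lower bound.** We claim that every labelling satisfies

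$$E(\mathbf x)\ge\mathrm{vc}-|\mathcal E|-o(1).\tag{15}$$

We may assume $E(\mathbf x)\le0$. Since $D\ge-O(q^2)$, the occupied set then has boundary area $O(q^2\rho^2)$.

Cut the boundary of $[-\rho/2,\rho/2]^3$ into square patches $P$ of side $s=\xi^2\rho$. Discard those within $10\xi\rho$ of an edge of the cube. For $t\in[\xi\rho,2\xi\rho]$, the tubes $p_v+P+[-t,t]u_0$ have disjoint interiors.

Traverse such a tube along its axis towards the inside of $K_v$. Let $s^2a_{vP}$ be the area of the faces in it through which one enters occupied space, and $s^2b_{vP}$ the area through which one leaves. All three face orientations have the same projection factor along $u_0$. So $a_{vP}-b_{vP}$ is the occupied fraction of the inner end of the tube minus that of the outer end.

If an end has occupied fraction $\theta$, the relative isoperimetric inequality in a square bounds $s^2\min(\theta,1-\theta)$ by $O(s)$ times the length of the occupied boundary within that end. By slicing, for some $t$ these lengths sum to $O(q^2\rho^2/(\xi\rho))$. For this $t$, the distances $z_{vP}$ from $a_{vP}-b_{vP}$ to the nearest integer satisfy

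$$\sum_{v,P}s^2z_{vP}=O(q^2\xi\rho^2).$$

Considering separately whether that integer is positive or not, we get

$$a_{vP}+b_{vP}\ge\min(1,2a_{vP})-z_{vP}.$$

For an edge $uv$, exactly one of its two cameras faces $P$. A ray from it through $p_u+z$, with $z\in P$, passes within $O(\xi^3\rho)=O(\xi s)$ of $p_v+z$. Also $\Delta=\xi s$. So, unless $z$ is within $O(\xi s)$ of $\partial P$, the ray has negative cost only if it stops on an entry face in the tube of $(u,P)$ or of $(v,P)$. Such rays have measure at most

$$(1+O(\xi))\,\lambda s^2\min(1,a_{uP}+a_{vP}).$$

The other rays that can have negative cost pass near patch boundaries or near the edges of the cubes. They have measure $O(\xi\lambda\rho^2)$ per camera. Consequently,

$$E(\mathbf x)\ge\sum_P\frac{s^2}{6\rho^2}\Big[\sum_v\min(1,2a_{vP})-\sum_{uv\in\mathcal E}\min(1,a_{uP}+a_{vP})\Big]-O(q^2\xi).$$

Each bracket is at least $\mathrm{vc}-|\mathcal E|$, by the usual threshold rounding. Choose $\theta$ uniformly in $[0,1/2]$ and select the vertices with $a_{vP}>\theta$. Vertex $v$ is selected with probability $\min(1,2a_{vP})$. Edge $uv$ is left uncovered with probability at most $1-\min(1,a_{uP}+a_{vP})$. Adding an endpoint of every uncovered edge gives a cover, whose expected size is at most the bracket plus $|\mathcal E|$.

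The coefficients $s^2/(6\rho^2)$ sum to at most 1, and $\mathrm{vc}\le|\mathcal E|$. This proves (15).

Now apply (2) with $\eta$ equal to $\xi$ units. By (14), (15) and $|\mathcal E|\le d\cdot\mathrm{vc}$,

$$\mathrm{vc}-o(1)\le V+|\mathcal E|\le(c+\varepsilon d)\,\mathrm{vc}+o(1).$$

For $c<2$, take $d$ large and then $\varepsilon$ small. This gives an approximation below the threshold of [14]. ∎

## 5. Conclusion

We have shown that the optimal ray energy over opaque surfaces is the value of a convex facility location problem, and that this problem can be both solved and rounded. On voxel grids the same program loses a factor two on the regularizer, and it is Unique Games hard to estimate the optimum with a smaller factor. Exact visibility and an area penalty therefore do not, on their own, force a reconstruction to be a coherent surface. A model that needs this property must also restrict fine structure, for example through a minimum feature size or a penalty on edges.

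Our voxel results use the 6-neighbourhood, and the hardness reduction uses an unbounded number of cameras. We do not know the best factor for a fixed number of cameras, or whether the resolution must grow exponentially with that number.
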